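\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Identifiability of Gaussian Structural Equation Models with Cycles and Dependent Errors Having Equal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Gaussian structural equation models whose errors are dependent and share one variance are identifiable well beyond chain graphs. Take any graph with at most one directed or undirected edge per pair of nodes, allowing directed and semidirected cycles. For almost all parameter values, every other equal variance model with the same distribution has more edges. For a graph with several edges per pair, this conclusion holds if and only if the parameters are identifiable when the graph is known. If the competing graphs have at most one edge per pair and no directed cycles, then there is no need to count edges. The undirected edges may describe either the concentration matrix or the covariance matrix of the errors. These results generalize the theorem of \citet{Pena2018} for Andersson-Madigan-Perlman chain graphs. We also prove that penalized maximum likelihood selects the true graph asymptotically, and we give a greedy algorithm that recovers such a chain graph from the covariance matrix in cubic time.
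\end{abstract}

\section{PRELIMINARIES}

We work with random variables $X=\{X_1,\ldots,X_n\}$, where $n\geq 3$, and we often write $j$ for the node $X_j$. A graph $G$ over $X$ has directed edges $j\ra k$ and undirected edges $j-k$ with $j\neq k$. A pair of nodes may carry any subset of the three possible edges. We write $|G|$ for the number of edges, and $H\subseteq G$ when every edge of $H$ is in $G$. The parents and children of $j$ are $Pa(j)=\{k : k\ra j \text{ is in } G\}$ and $Ch(j)=\{k : j\ra k \text{ is in } G\}$. A graph is simple if no pair carries more than one edge, and acyclic if it has no directed cycle. A semidirected cycle is a cycle that has at least one directed edge and traverses all its directed edges forwards. A chain graph (CG) is a simple graph with no such cycle. Its chain components are the connected components of its undirected part.

The undirected edges will constrain the covariance matrix $\Sigma$ of some error variables, and there are two usual ways of doing so. In the \emph{concentration interpretation}, $(\Sigma^{-1})_{jk}=0$ whenever $j\neq k$ and $j-k$ is not in $G$. For CGs, this gives the Andersson-Madigan-Perlman (AMP) CGs \citep{Andersson2001}, and \citet{Pena2016} extended it to acyclic graphs. In the \emph{covariance interpretation}, $\Sigma_{jk}=0$ for the same pairs. The undirected edges are then usually drawn as bidirected \citep{Richardson2003,Foygel2012}. We fix one interpretation and apply it to all graphs. Unless stated otherwise, the results hold for both.

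We use the following standard facts. A real analytic function on a connected open subset of $\RR^d$ is either identically zero or non-zero outside a Lebesgue null set. In particular, these functions have a field of fractions. Functions with a non-zero Jacobian determinant are algebraically independent. If $J\subsetneq J'$ are prime ideals of a real polynomial ring in finitely many variables, then the quotient by $J'$ has a smaller transcendence degree than the quotient by $J$. If $\FF/\EE$ is a field extension of finite degree $r$ in characteristic zero, then every embedding of $\EE$ in an algebraically closed field has exactly $r$ extensions to $\FF$.

We also need Hahn series. Order $\mathbb{Q}^{m+1}$ lexicographically, and write $x^\gamma=x_0^{\gamma_0}\cdots x_m^{\gamma_m}$. A Hahn series is a formal sum $f=\sum_\gamma c_\gamma x^\gamma$ with complex coefficients such that $\{\gamma : c_\gamma\neq 0\}$ is a well-ordered subset of $\mathbb{Q}^{m+1}$. These series form an algebraically closed field $\HH$ \citep{MacLane1939}, which contains the formal power series in $x_0,\ldots,x_m$. The valuation $\nu(f)$ is the least exponent occurring in $f$, and $\nu(0)=\infty$. We have $\nu(fg)=\nu(f)+\nu(g)$. If one term of a finite sum has a smaller valuation than all the others, then the sum has that valuation.

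\section{IDENTIFIABILITY}

A structural equation model (SEM) with graph $G$ consists of the equations
\begin{equation}\label{eq:sem}
X_j=\sum_{k\in Pa(j)}\beta_{jk}X_k+N_j, \qquad j=1,\ldots,n,
\end{equation}
where $A=I-\beta$ is invertible, $N\sim\mathcal N(0,\Sigma)$, and $\Sigma$ is positive definite and obeys the undirected edges of $G$. Unless stated otherwise, every SEM has equal error variances, i.e.\ $\Sigma_{jj}=\sigma^2$ for all $j$ and some unknown $\sigma^2$. The distribution of $X$ is $\mathcal N(0,V)$, where
\[
V=M\Sigma M^T, \qquad M=A^{-1}, \qquad K=V^{-1}=A^T\Sigma^{-1}A.
\]
We denote the $j$-th row of $A$ by $a_j^T$, the $j$-th column of $M$ by $m_j$, and the $j$-th unit vector by $u_j$. Since $M=I+M\beta$,
\begin{equation}\label{eq:columns}
m_i=u_i+\sum_{k\in Ch(i)}\beta_{ki}m_k.
\end{equation}

We parameterize these SEMs by $\theta=(x_0,x)$, where $x$ has one coordinate $x_e$ per edge $e$. Let $\sigma^2=1+x_0>0$, and let $\beta_{jk}=x_e$ if $e$ is $k\ra j$. Let $U$ be the symmetric matrix with $U_{jk}=x_e$ if $e$ is $j-k$, and with zeros elsewhere. In the covariance interpretation, $\Sigma=\sigma^2(I+U)$ with $I+U$ positive definite. In the concentration interpretation,
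\[
\Sigma=\sigma^2\Delta^{-1/2}(I-U)^{-1}\Delta^{-1/2}
\]
with $I-U$ positive definite, where $\Delta$ is the diagonal part of $(I-U)^{-1}$. So $U$ holds the correlations or the partial correlations of the errors. In both cases, $\theta$ ranges over a convex open set $\Theta_G\subseteq\RR^{|G|+1}$ that contains $0$, and $\beta$, $\Sigma$ and $K$ are analytic on it. The points with $\det A\neq0$ correspond one-to-one to the SEMs with graph $G$. ``Almost all'' refers to Lebesgue measure on $\Theta_G$.

We distinguish two properties of a graph $G_0$. We say that \emph{the parameters of $G_0$ are identifiable} if almost every SEM with graph $G_0$ is the only SEM with graph $G_0$ that induces its distribution. We say that $G_0$ is \emph{fully identifiable} if the following holds for almost every SEM with graph $G_0$: any SEM that induces the same distribution, and whose graph $H$ satisfies $|H|\leq|G_0|$, has $H=G_0$ and the same $\beta$ and $\Sigma$. Here $H$ need not be simple or acyclic. We will prove that the two properties are equivalent, and that every simple graph has them.

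\citet{Peters2014} proved identifiability for directed acyclic graphs, where the errors are independent. \citet{Drton2023} allowed directed cycles, still with independent errors, and gave sufficient conditions for distinguishing two simple graphs. For dependent errors, the closest result is Theorem 1 of \citet{Pena2018}, which states that an AMP CG with randomly chosen parameters is identifiable among AMP CGs. Later identifiability results for AMP CGs require known chain components or inequalities between determinants \citep{Wang2021}, or a sparse plus low rank structure \citep{Zhao2023}. We place no restriction on cycles, on degrees, or on the size of the parameters.\footnote{Without equal variances, less is true. In the covariance interpretation, simple acyclic graphs have identifiable parameters \citep{Brito2002}, and their sparsest representations determine an algebraic equivalence class of graphs \citep{Asiaee2026}. Simple graphs with cycles have the expected dimension \citep{Amendola2020}, but the parameterization of a directed cycle of length at least three is generically two-to-one \citep[Example 8]{Foygel2012}.}

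It helps to allow solutions of the model equations over other fields. Let $V$ be a symmetric matrix over a field. A \emph{$G$-representation} of $V$ is a pair $(\beta,\Sigma)$ of matrices over that field such that
\begin{itemize}
\item[(R1)] $\beta_{jk}=0$ unless $k\ra j$ is in $G$,
\item[(R2)] $\Sigma$ is invertible, has equal diagonal entries, and obeys the undirected edges of $G$, and
\item[(R3)] $\Sigma=(I-\beta)V(I-\beta)^T$.
\end{itemize}
The real $G$-representations of a positive definite $V$ are exactly the SEMs with graph $G$ that induce $\mathcal N(0,V)$.

Let $\MM_G$ be the field of fractions of the analytic functions on $\Theta_G$. Let $\FF_G$ be its subfield generated over $\RR$ by the entries of $\beta$ and $\Sigma$. Let $\EE_G\subseteq\FF_G$ be the subfield generated by the entries of $K$ or, equivalently, of $V$. We write $K_G$ and $V_G$ when the graph needs stressing. The elements of $\FF_G$ are algebraic over $\RR(\theta)$, and so its transcendence degree is at most $|G|+1$.

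Finally, let $S_i$ be the identity matrix with the $i$-th diagonal entry changed to $-1$. Negating $x_e$ for all the edges $e$ incident to $i$ maps $\Theta_G$ onto itself, and so defines an automorphism $s_i$ of $\MM_G$. It sends $\beta$, $\Sigma$ and $V$ to $S_i\beta S_i$, $S_i\Sigma S_i$ and $S_iVS_i$. Hence the $s_i$ are commuting involutions that preserve $\FF_G$ and $\EE_G$.

Four lemmas lead to the main theorem. The first two recover the parameters of a simple graph from the tangent space of its model. The first adapts to dependent errors a rank computation that \citet[Lemmas 4.1 and 4.2]{Drton2023} used to recover out-degrees. The Jacobian at the origin was also used by \citet{Amendola2020}.

\begin{lemma}\label{lem:rank}
Let $G$ be simple, and write $K_e=K_{jk}$ if the edge $e$ joins $j$ and $k$.
\begin{itemize}
\item[(i)] The $|G|+1$ functions $K_{11}$ and $K_e$, for $e$ in $G$, have a non-zero Jacobian determinant.
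\item[(ii)] Let $i$ have a child, and let $K^{(i)}$ be $K$ without its $i$-th row and column. The partial derivatives of $K^{(i)}$ with respect to all the parameters except those of the edges $i\ra k$ are linearly independent over $\MM_G$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\sigma^2K$ depends only on $x$. In both interpretations, $\Sigma=\sigma^2(I+R)$, where $R$ has zero diagonal and $R=U+O(|x|^2)$. Hence
\[
\sigma^2K=(I-\beta)^T(I-R+R^2)(I-\beta)+O(|x|^3).
\]
The linear part is $-(\beta+\beta^T+U)$. The $k$-th diagonal entry is $1+(U^2+2U\beta+\beta^T\beta)_{kk}+O(|x|^3)$, and $(U\beta)_{kk}=0$ because $G$ is simple. Therefore,
\begin{equation}\label{eq:expansion}
\sigma^2K_e=-x_e+O(|x|^2), \qquad \sigma^2K_{kk}=1+\sum_{e\in T(k)}x_e^2+O(|x|^3),
\end{equation}
where $T(k)$ is the set of edges of the form $k\ra l$ or $k-l$. So the Jacobian matrix in (i) equals $-I$ at $\theta=0$.

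For (ii), choose $h\in Ch(i)$. Let $Q$ be the set of nodes $k$ such that $k\ra i$ or $k-i$ is in $G$, and let $y_k$ be the parameter of that edge. Since $G$ is simple, $h\notin Q$. The parameters under consideration form three groups: $x_0$, the $x_e$ with $e$ not incident to $i$, and the $y_k$ with $k\in Q$. Take three corresponding groups of functions: $K_{hh}$, the $K_e$ with $e$ not incident to $i$, and the $K_{kk}-K_{hh}$ with $k\in Q$. All of them are linear in $K^{(i)}$. Evaluate their Jacobian matrix where $x_0=0$ and every edge parameter equals $\epsilon$, and divide the rows of the third group by $\epsilon$. For $k\neq i$, the edge with parameter $y_l$ is in $T(k)$ if and only if $k=l$. Thus, Equation \ref{eq:expansion} gives
\[
\begin{pmatrix}-1&0&0\\0&-I&0\\0&C&2I\end{pmatrix}+O(\epsilon)
\]
for a constant matrix $C$. This is non-singular for small $\epsilon>0$. So the Jacobian determinant is a non-zero element of $\MM_G$, which proves (ii).
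\end{proof}

\begin{lemma}\label{lem:simple}
If $G$ is simple, then $\FF_G=\EE_G$ and the parameters of $G$ are identifiable.
\end{lemma}

\begin{proof}
We drop the subscript $G$. Call a set of vectors or matrices over $\MM$ rational if it is the solution set of a linear system with coefficients in $\EE$. By Gaussian elimination, a non-empty rational set has a point with entries in $\EE$, and a linear subspace is rational if and only if it is spanned by such points.

Let $\mathcal T$ be the span over $\MM$ of the partial derivatives of $K$. We first show that $\mathcal T$ is rational. Let $z=(z_0,\ldots,z_{|G|})$ be the functions in Lemma \ref{lem:rank}(i). They are algebraically independent, and so each $K_{jk}$ is algebraic over $\RR(z)$. Inverting their Jacobian matrix gives derivations $D_0,\ldots,D_{|G|}$ of $\MM$ that have the same span as the partial derivatives and satisfy $D_az_a=1$ and $D_az_b=0$ for $b\neq a$. Let $f(z,K_{jk})=0$ be a non-trivial polynomial relation of least degree in its last argument. The derivative of $f$ in that argument does not vanish at $(z,K_{jk})$, and so applying $D_a$ to the relation gives $D_aK_{jk}\in\EE$. The matrices $D_aK$ span $\mathcal T$, which is therefore rational.

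Next, we show that
\[
L_i=\operatorname{span}_{\MM}\{m_k : k\in Ch(i)\}
\]
is rational for all $i$. This is clear if $i$ has no children. Otherwise, consider the injective linear map $\Lambda_i(v)=u_i(Kv)^T+(Kv)u_i^T$, whose coefficients are in $\EE$. Since $A^T\Sigma^{-1}u_k=Km_k$,
\[
\partial K/\partial\beta_{ki}=-\Lambda_i(m_k) \quad\text{for all } k\in Ch(i).
\]
So $\Lambda_i(L_i)\subseteq\mathcal T$. Conversely, suppose that $\Lambda_i(v)$ is a linear combination of the partial derivatives of $K$. Deleting the $i$-th row and column annihilates $\Lambda_i(v)$ and every $\partial K/\partial\beta_{ki}$. By Lemma \ref{lem:rank}(ii), the remaining derivatives have zero coefficients in the combination, and thus $v\in L_i$. Hence $L_i=\Lambda_i^{-1}(\mathcal T)$, which is rational.

We now recover $A$, starting with the concentration interpretation. If $i$ has no children, then $m_i=u_i$. Otherwise, let the columns of $Y$ be a basis of $L_i$ with entries in $\EE$. We have $M^TKM=\Sigma^{-1}$, and $(\Sigma^{-1})_{ki}=0$ for $k\in Ch(i)$ because $G$ is simple. So $Y^TKm_i=0$. Moreover, $m_i\in u_i+L_i$ by Equation \ref{eq:columns}, and $Y^TKY$ is invertible because it is congruent to a principal submatrix of $\Sigma^{-1}$. Therefore,
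\[
m_i=u_i-Y(Y^TKY)^{-1}Y^TKu_i.
\]
Hence $M$ and $A$ have entries in $\EE$.

For the covariance interpretation, write $k\prec l$ if $Pa(k)\cup\{k\}\subseteq Pa(l)$. This relation is transitive and irreflexive. Equation \ref{eq:columns} gives $u_k+L_k=m_k+L_k$. Comparing coordinates in the basis $m_1,\ldots,m_n$, we obtain
\[
(u_k+L_k)\cap\bigcap_{i\in Pa(k)}L_i=m_k+\operatorname{span}_{\MM}\{m_l : k\prec l\}.
\]
The left-hand side is rational, and so it has a point with entries in $\EE$. Collecting one such point for each $k$ gives a matrix $MP$ over $\EE$, where $(P-I)_{lk}=0$ unless $k\prec l$. Since $\prec$ is a strict partial order, $P$ is invertible and $P^{-1}$ has the same form. Thus $P^{-1}A=(MP)^{-1}$ has entries in $\EE$, and its rows are given by
\[
\tilde a_l=a_l+\sum_{k\prec l}c_{lk}a_k
\]
for some $c_{lk}\in\MM$. Assume by induction that $a_k$ has entries in $\EE$ for all $k\prec l$. If $j\prec l$, then $j\ra l$ is in $G$, and so $a_l^TVa_j=\Sigma_{lj}=0$. Therefore,
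\[
\sum_{k\prec l}c_{lk}\,a_k^TVa_j=\tilde a_l^TVa_j \quad\text{for all } j\prec l.
\]
This is a linear system over $\EE$ whose matrix is a principal submatrix of $\Sigma$, hence invertible. So the $c_{lk}$ and the entries of $a_l$ are in $\EE$.

In both interpretations, $\beta=I-A$ and $\Sigma=AVA^T$ have entries in $\EE$, i.e.\ $\FF=\EE$. Clearing denominators gives identities $g(K)\beta=f_1(K)$ and $g(K)\Sigma=f_2(K)$, with $g$, $f_1$ and $f_2$ polynomial and $g(K)$ not identically zero. They hold at every point of $\Theta_G$. So $K$ determines the SEM whenever $g(K)\neq0$, which is the case for almost all $\theta$.
\end{proof}

The next two lemmas take us from the parameters to the graph. They apply to all graphs.

\begin{lemma}\label{lem:odd}
If the parameters of $G$ are identifiable, then $\EE_G$ has transcendence degree $|G|+1$, and the degree of $\FF_G$ over $\EE_G$ is finite and odd.
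\end{lemma}

\begin{proof}
Suppose that the maximal rank of the Jacobian of $K$ is less than $|G|+1$. By the constant rank theorem, every SEM in some non-empty open set then shares its distribution with other SEMs with graph $G$, which is a contradiction. So $|G|+1$ entries of $K$ are algebraically independent. This proves the first claim, and shows that the finitely generated extension $\FF_G/\EE_G$ has a finite degree $r$.

By the primitive element theorem, $\FF_G=\EE_G(y)$ for some $y=\lambda(\beta,\Sigma)$, where $\lambda$ is a real linear form. Let $f\in\EE_G[w]$ be the minimal polynomial of $y$. Write $\beta=P_1(y)$, $\Sigma=P_2(y)$ and $\Sigma^{-1}=P_3(y)$, where $P_1$, $P_2$ and $P_3$ are matrices over $\EE_G[w]$. Modulo $f$, these matrices satisfy the equalities in (R1)--(R3), as well as $P_2P_3=I$ and $\lambda(P_1,P_2)=w$. These are finitely many polynomial identities with coefficients in $\EE_G$. For almost all $\theta$, they can all be evaluated at $\theta$, the evaluated polynomial $f_\theta$ has $r$ distinct complex roots, and $y(\theta)$ is a real root. Substituting any real root of $f_\theta$ in $(P_1,P_2)$ gives a real $G$-representation of $V(\theta)$. Different roots give different representations, because $\lambda$ returns the root. So $f_\theta$ has exactly one real root for almost all $\theta$. The other roots come in conjugate pairs, and thus $r$ is odd.
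\end{proof}

Let $H$ be a graph and $e$ one of its edges. List the parameters of $H$ as $x_0,x_1,\ldots,x_m$ so that the last one, which we call $t$, belongs to $e$. Let $\HH_e$ be the field of Hahn series in these variables. Taylor expansion at the origin embeds $\MM_H$ in $\HH_e$. For an exponent $\gamma$, let $d_i(\gamma)$ be the sum of its coordinates over the edges incident to the node $i$. Define
\[
\chi_i\Big(\sum_\gamma c_\gamma x^\gamma\Big)=\sum_\gamma \exp\big(\pi\sqrt{-1}\,d_i(\gamma)\big)\,c_\gamma x^\gamma .
\]
Since $d_i$ is additive, the $\chi_i$ are commuting automorphisms of $\HH_e$. The restriction of $\chi_i$ to $\MM_H$ is $s_i$.

\begin{lemma}\label{lem:edge}
Let $G$ and $H$ be graphs, and let $e$ be an edge of $H$. Suppose that $V_H$ has a $G$-representation $(\beta,\Sigma)$ over $\HH_e$ such that $\chi_i^q(\beta)=S_i\beta S_i$ for some odd $q$ and all $i$. Then $e$ is in $G$.
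\end{lemma}

\begin{proof}
By hypothesis, every exponent $\gamma$ occurring in $\beta_{jk}$ satisfies
\begin{equation}\label{eq:parity}
\exp\big(\pi\sqrt{-1}\,q\,d_i(\gamma)\big)=
\begin{cases}-1&\text{if } i\in\{j,k\},\\ \phantom{-}1&\text{otherwise.}\end{cases}
\end{equation}
So $\gamma\neq0$, and $\gamma$ determines the pair $\{j,k\}$. It follows that the non-zero entries in the $j$-th row of $A=I-\beta$ have distinct valuations. Let $\mu_j\leq0$ be the least of them. The entries of $V_H-I$ have positive valuation. Hence, in the sum
\[
\Sigma_{jj}=\sum_{k,l}A_{jk}A_{jl}(V_H)_{kl},
\]
one term has valuation $2\mu_j$ and all the others have larger valuations. So $\nu(\Sigma_{jj})=2\mu_j$. The diagonal entries of $\Sigma$ are equal, and thus all the $\mu_j$ have the same value $\mu$. If $\mu<0$, then $\mu$ occurs as an exponent in every row of $\beta$. The pair determined by $\mu$ then contains every node, which contradicts $n\geq3$. Therefore $\mu=0$, and all the entries of $\beta$ have positive valuation. The same follows for $\Sigma-I$ and $\Sigma^{-1}-I$.

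For $f\in\HH_e$ with $\nu(f)\geq0$, let $\bar f$ be the result of deleting all the terms of $f$ that involve a variable other than $t$. If two lexicographically non-negative exponents add up to one that is zero outside the last coordinate, then both are zero outside the last coordinate. So $f\mapsto\bar f$ is a ring homomorphism, and we can apply it to $\beta$, $\Sigma$, $\Sigma^{-1}$ and $V_H$.

Relabel the nodes so that $e$ is $1\ra2$ or $1-2$. Let $\delta=1$ in the first case and $\delta=0$ in the second. An exponent $\gamma$ of a power of $t$ has $d_i(\gamma)=0$ for all $i\geq3$. By Equation \ref{eq:parity}, the only entries of $\bar\beta$ that can be non-zero are then $b=\bar\beta_{12}$ and $c=\bar\beta_{21}$. The matrix $\bar V_H$ results from setting all the parameters of $H$ but $t$ to zero. In both interpretations,
\[
\bar V_H=\begin{pmatrix}1&t&0\\t&1+\delta t^2&0\\0&0&I\end{pmatrix}.
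\]
By (R3), $\bar\Sigma$ also agrees with the identity matrix outside its upper-left $2\times2$ block. In particular, $\bar\Sigma_{11}=\bar\Sigma_{22}=\bar\Sigma_{33}=1$, which reads
\[
b^2(1+\delta t^2)-2bt=0, \qquad c^2-2ct+\delta t^2=0.
\]
If $\delta=1$, then $c=t$. So $\beta_{21}\neq0$ and $1\ra2$ is in $G$. If $\delta=0$, then $b,c\in\{0,2t\}$ and
\[
\bar\Sigma_{12}=t-b-c+bct\in\{t,\,-t,\,4t^3-3t\}.
\]
So $\bar\Sigma_{12}\neq0$, and the block form of $\bar\Sigma$ gives $(\bar\Sigma^{-1})_{12}\neq0$. Hence $\Sigma_{12}$ and $(\Sigma^{-1})_{12}$ are both non-zero, and $1-2$ is in $G$ under either interpretation.
\end{proof}

\begin{theorem}\label{the:main}
Every simple graph is fully identifiable.\footnote{This claim also holds for $n=2$. Almost always, an edge is present exactly when $V_{12}\neq0$, and it is $1\ra2$, $1-2$ or $1\la2$ according to whether $V_{22}-V_{11}$ is positive, zero or negative.} More generally, an arbitrary graph $G_0$ is fully identifiable if and only if its parameters are identifiable.
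\end{theorem}

\begin{proof}
The first claim follows from the second and Lemma \ref{lem:simple}. The only if part of the second claim follows by taking $H=G_0$ in the definition. So assume that the parameters of $G_0$ are identifiable.

For a graph $G$, let $J_G$ be the ideal of real polynomials in the entries of a symmetric matrix that vanish on $K_G(\Theta_G)$. This ideal is prime, and the field of fractions of the quotient ring is $\EE_G$. We prove that
\begin{equation}\label{eq:claim}
J_H\subseteq J_{G_0} \text{ and } |H|\leq|G_0| \quad\Longrightarrow\quad H=G_0.
\end{equation}
The first step is a dimension count, as in \citet[Theorem 3]{Asiaee2026}. The transcendence degree of $\EE_H$ is at most $|H|+1$, and that of $\EE_{G_0}$ is $|G_0|+1$ by Lemma \ref{lem:odd}. So the hypotheses in (\ref{eq:claim}) force $J_H=J_{G_0}$ and $|H|=|G_0|$. Thus, there is an isomorphism $\iota:\EE_{G_0}\to\EE_H$ over $\RR$ with $\iota(V_{G_0})=V_H$.

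Fix an edge $e$ of $H$, and regard $\iota$ as an embedding in $\HH_e$. Let $\Phi$ be the set of its extensions to $\FF_{G_0}$. Since $\HH_e$ is algebraically closed, Lemma \ref{lem:odd} shows that $\Phi$ has an odd number $r$ of elements. We have $\chi_i\circ\iota\circ s_i=\iota$, because both sides send $V_{G_0}$ to $V_H$. Therefore,
\[
\tau_i(\varphi)=\chi_i\circ\varphi\circ s_i, \qquad i=1,\ldots,n,
\]
defines commuting permutations of $\Phi$. Let $q$ be the largest odd divisor of $r!$. The order of each $\tau_i^q$ is a power of two, and so is the order of the abelian group that they generate. Every orbit of this group is a single point or has even size. As $r$ is odd, some $\varphi\in\Phi$ is fixed by all the $\tau_i^q$. Since $s_i^q=s_i=s_i^{-1}$, this means that $\chi_i^q\circ\varphi=\varphi\circ s_i$ for all $i$.

The pair $(\beta,\Sigma)$ is a $G_0$-representation of $V_{G_0}$ over $\FF_{G_0}$. So $(\varphi(\beta),\varphi(\Sigma))$ is a $G_0$-representation of $V_H$ over $\HH_e$, and $\chi_i^q(\varphi(\beta))=S_i\varphi(\beta)S_i$. By Lemma \ref{lem:edge}, $e$ is in $G_0$. As $e$ was arbitrary, $H\subseteq G_0$. Together with $|H|=|G_0|$, this proves (\ref{eq:claim}).

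Now, for each of the finitely many graphs $H\neq G_0$ with $|H|\leq|G_0|$, choose $f_H\in J_H\setminus J_{G_0}$. For almost all $\theta$, none of these polynomials vanishes at $K_{G_0}(\theta)$. Then no SEM with such a graph $H$ induces the same distribution. The remaining case $H=G_0$ is covered by our assumption.
\end{proof}

The theorem turns known criteria for identifying parameters into criteria for identifying graphs.

\begin{corollary}\label{cor:known}
Suppose that, when the error variances are unrestricted, almost every SEM with graph $G_0$ is the only one with graph $G_0$ that induces its distribution. Then $G_0$ is fully identifiable under equal error variances.
\end{corollary}

\begin{proof}
Each SEM with graph $G_0$ and unrestricted variances is uniquely of the form $(D\beta D^{-1},D\Sigma D)$, where $(\beta,\Sigma)$ has equal variances and $D$ is a positive diagonal matrix with $D_{11}=1$. This correspondence is a diffeomorphism, and the covariance matrix becomes $DVD$. If two equal variance SEMs have the same distribution, then so do their transforms by any $D$. By Fubini's theorem, the parameters of $G_0$ are identifiable, and Theorem \ref{the:main} applies.
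\end{proof}

In the covariance interpretation, \citet[Theorem 1]{Foygel2012} proved that $\beta$ and $\Sigma$ are rational functions of $V$, with unrestricted variances, whenever the graph is identifiable by their half-trek criterion. All those graphs are thus fully identifiable. An example that is not simple is the instrumental variable graph, with edges $1\ra2$, $2\ra3$ and $2-3$. Some condition on graphs that are not simple is unavoidable. If the only edges are $1\ra2$ and $1-2$, with parameters $b$ and $\rho$, then $(b,\rho)$ and $(b+2\rho,-\rho)$ give the same distribution.

The bound $|H|\leq|G_0|$ cannot be removed from Theorem \ref{the:main}, even for simple graphs. Let $n=7$, let $\beta_{jk}=1$ if $k-j\equiv1,2$ or $4 \pmod 7$, and let $\beta_{jk}=0$ otherwise. The graph of $\beta$ is simple and $AA^T=4I$. So independent errors with variance $4\sigma^2$ give $V=\sigma^2I$, as does the empty graph. However, the bound can be removed when the competing graphs are simple and acyclic. This class contains the CGs, and it allows semidirected cycles.

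\begin{theorem}\label{the:acyclic}
Let $G_0$ be any graph. The following holds for almost every SEM with graph $G_0$. If a SEM with a simple acyclic graph $H$ induces the same distribution, then it has the same $\beta$ and $\Sigma$, and $G_0\subseteq H$.
\end{theorem}

\begin{proof}
Fix a simple acyclic graph $H$. We first solve for the coefficients $B$ of an $H$-representation of $V$. Here $a_j^T$ and $m_j$ denote the rows of $I-B$ and the columns of $(I-B)^{-1}$, and parents and children are taken in $H$. In the covariance interpretation,
\[
\Big(u_j-\sum_{l\in Pa(j)}B_{jl}u_l\Big)^TVa_k=0 \quad\text{for all } k\in Pa(j).
\]
Taken in a topological order of the nodes $j$, these are square linear systems for the rows of $B$, as in \citet{Brito2002} and \citet[Proposition 1]{Foygel2012}. In the concentration interpretation, Equation \ref{eq:columns} gives
\[
\Big(u_j+\sum_{l\in Ch(j)}B_{lj}m_l\Big)^TV^{-1}m_k=0 \quad\text{for all } k\in Ch(j).
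\]
Taken in the reverse order, these are square linear systems for the columns of $B$. At $V=I$, induction shows that every system has the identity as its matrix and zero as its solution. So the systems have a unique solution $B(V)$ in rational functions of $V$. Moreover, there is a polynomial $g$ with $g(I)\neq0$ such that, whenever $g(V)\neq0$, $B(V)$ is defined and is the only solution at $V$. The equations just say that certain entries of $(I-B)V(I-B)^T$ or of its inverse vanish. They are thus preserved when $B$ and $V$ are both conjugated by $S_i$, and uniqueness gives $B(S_iVS_i)=S_iB(V)S_i$.

Let $Z$ be the set of $\theta\in\Theta_{G_0}$ such that $V_{G_0}(\theta)$ has a real $H$-representation. If $Z$ is null, we discard it. Assume that it is not. Since $V_{G_0}(0)=I$, the function $g(V_{G_0})$ is non-zero almost everywhere. Define $\beta'=B(V_{G_0})$ and $\Sigma'=(I-\beta')V_{G_0}(I-\beta')^T$ over $\EE_{G_0}$. The matrix $\Sigma'$ is invertible because $H$ is acyclic. The equalities in (R2) for $H$ hold at almost every point of $Z$, and so they hold identically. Thus $(\beta',\Sigma')$ is an $H$-representation of $V_{G_0}$, and $s_i(\beta')=S_i\beta'S_i$. Applying Lemma \ref{lem:edge} with $q=1$ to each edge of $G_0$ gives $G_0\subseteq H$. Then the true $(\beta,\Sigma)$ is itself an $H$-representation, and it is the only one when $g(V)\neq0$. There are finitely many graphs $H$, which completes the proof.
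\end{proof}

Taking $G_0$ and $H$ to be AMP CGs in Theorem \ref{the:acyclic} gives the theorem of \citet{Pena2018}, in the almost sure sense that corresponds to the random choice of parameters there. The argument in that paper uses the random choice only to secure faithfulness, which by itself is not enough. For $0<|a|<1$, consider
\[
V=\begin{pmatrix}1&a&0\\a&1+a^2&a\\0&a&1\end{pmatrix}.
\]
This matrix arises from both $1\ra2-3$ and $1-2\la3$, with $\sigma^2=1$ and both edge parameters equal to $a$. Its only independence is the marginal independence of $X_1$ and $X_3$, so it is faithful to both AMP CGs. The null sets in Theorems \ref{the:main} and \ref{the:acyclic} must therefore include some faithful distributions.

\section{GREEDY SEARCH}

\citet{Pena2018} proposed a greedy search guided by a penalized likelihood with equal error variances, and left the development of a consistent score for future work. The proof of Theorem \ref{the:main} gives consistency over all graphs by the usual argument. Given $\ell$ independent observations, let $LL(H)$ be the supremum of the log-likelihood over the SEMs with graph $H$.

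\begin{corollary}\label{cor:score}
Let the parameters of $G_0$ be identifiable, e.g.\ let $G_0$ be simple. Let $\lambda_\ell\to\infty$ and $\lambda_\ell/\ell\to0$. For almost every SEM with graph $G_0$, the probability that $G_0$ is the unique maximizer of $LL(H)-\lambda_\ell|H|$ over all graphs tends to one.
\end{corollary}

\begin{proof}
Let $K_0$ be the true concentration matrix of $X$. If $|H|>|G_0|$, then $LL(H)-LL(G_0)$ is at most the log-likelihood ratio of the saturated Gaussian model against $K_0$. This is bounded in probability, whereas the penalties differ by at least $\lambda_\ell$.

If $|H|\leq|G_0|$ and $H\neq G_0$, then the polynomial $f_H$ in the proof of Theorem \ref{the:main} shows that $K_H(\Theta_H)$ avoids a ball around $K_0$, for almost every SEM. The log-likelihood divided by $\ell$ is concave in $K$. It converges almost surely, uniformly on compact sets of positive definite matrices, to a strictly concave function with its maximum at $K_0$. So, for some $c>0$, we have $LL(G_0)-LL(H)\geq c\ell$ with probability tending to one. The penalties differ by $o(\ell)$.
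\end{proof}

The corollary concerns the global maximizer, which a greedy search may miss. For AMP CGs, the greedy procedure in Table \ref{tab:search} never has to backtrack when $V$ is known. Ordering nodes by conditional variances is an idea of \citet{Ghoshal2018} and \citet{Chen2019}, which \citet{Wang2021} applied to known chain components. Our procedure is not given the components. It conditions on the errors recovered so far, and leaves out one block of them at a time.

\begin{table}[t]
\caption{Algorithm for recovering an AMP CG.}\label{tab:search}
\begin{center}
\begin{tabular}{|rl|}
\hline
& {\bf Input}: The covariance matrix $V$ of $X$.\\
& {\bf Output}: A graph and its parameters.\\
&\\
1 & Set $\sigma^2=\min_jV_{jj}$ and $R=\emptyset$\\
2 & While some node is not in $R$\\
3 & \quad Link $k,l\in R$ if $cov(\hat N_k,\hat N_l)\neq0$, and call the connected components blocks\\
4 & \quad Find $j\notin R$ and a block or empty set $C$ with $var(X_j\mid\hat N_{R\setminus C})=\sigma^2$\\
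5 & \quad Set $\hat N_j=X_j-E[X_j\mid\hat N_{R\setminus C}]$ and add $j$ to $R$\\
6 & Write $\hat N=AX$, and set $\beta=I-A$ and $\Sigma=AVA^T$\\
7 & Return $\beta$, $\Sigma$ and the graph of the non-zero off-diagonal entries of $\beta$ and $\Sigma^{-1}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{the:search}
Let $G_0$ be an AMP CG. For almost every SEM with graph $G_0$, the algorithm in Table \ref{tab:search} returns $G_0$, $\beta$ and $\Sigma$. It can be run with $O(n^3)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Errors in different chain components are independent. If $k$ and $l$ are in the same component, then the series $(I-U)^{-1}=\sum_{d\geq0}U^d$ shows that $\Sigma_{kl}>0$ for small positive edge parameters. So, after discarding a null set, we may assume that all these $\Sigma_{kl}$ and all the edge parameters are non-zero. We may also assume that an equality
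\begin{equation}\label{eq:test}
var(X_j\mid N_Q)=\sigma^2, \qquad j\notin Q,
\end{equation}
holds at the true parameters only if it holds on all of $\Theta_{G_0}$.

The difference $X_j-N_j$ is a linear combination of the errors of the proper ancestors of $j$. None of these ancestors is in the chain component of $j$, because there are no semidirected cycles. Hence $V_{jj}\geq\sigma^2$, with equality if $j$ has no parents. So line 1 is correct.

Assume by induction that $\hat N_k=N_k$ for all $k\in R$. The blocks are then the non-empty intersections of $R$ with the chain components. Let $j$ be the first node outside $R$ in a topological order, and let $C$ be the intersection of $R$ with its component. Then $X_j-N_j$ is a linear function of $N_{R\setminus C}$, and $N_j$ is independent of $N_{R\setminus C}$. So line 4 can be carried out.

Now let $j$ and $C$ be any choice made in line 4, and let $Q=R\setminus C$. Then Equation \ref{eq:test} holds on all of $\Theta_{G_0}$. At $U=0$, it says that $\sum_{k\notin Q}M_{jk}^2=1$ for all values of $\beta$. Since $M_{jj}=1$, the entries $M_{jk}$ with $k\notin Q\cup\{j\}$ vanish identically. So $X_j-N_j$ is a linear function of $N_Q$, and Equation \ref{eq:test} becomes $var(N_j\mid N_Q)=var(N_j)$. Hence $N_j$ is independent of $N_Q$, and line 5 gives $\hat N_j=N_j$. This completes the induction, and lines 6 and 7 are then correct.

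For the cost, store each random variable as its vector of coefficients on $X$, together with its covariances with $X$. Keep a basis of uncorrelated variables for the errors in each block $C$, and the variance $v_{jC}$ of $E[X_j\mid N_C]$ for each $j$. The blocks are independent, and so
\[
var(X_j\mid N_{R\setminus C})=V_{jj}-\sum_{C'}v_{jC'}+v_{jC},
\]
where the sum is over all the blocks and $v_{j\emptyset}=0$. Thus, all the tests in line 4 cost $O(n^2)$, and so does the projection in line 5. The new error joins one block or starts a new one. Finding its block, extending the basis by one Gram-Schmidt step and updating the $v_{jC}$ also cost $O(n^2)$. There are $n$ iterations, and lines 6 and 7 cost $O(n^3)$.
\end{proof}

The algorithm tests exact equalities, and we have not bounded the sample size needed to replace them with statistical tests. It also remains open to characterize graphically which graphs with several edges per pair have identifiable parameters. By Theorem \ref{the:main}, such a characterization would describe the fully identifiable graphs as well.

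\end{document}
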